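# Monotone Risk Estimation via Nested Sequential Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nested simulation of the probability of a large loss when the estimator must be monotone: raising any simulated loss may not lower the reported risk. With an expected budget of $k$ inner samples, the threshold estimator of Broadie, Du, and Moallemi is monotone and has mean squared error $O(k^{-4/5+\epsilon})$ under their assumptions. Multilevel estimators reach $O(k^{-1}\log^2k)$ by using signed corrections, which destroy monotonicity. We show that no sum of independent monotone per-scenario terms improves the worst-case exponent $4/5$. We then construct a monotone estimator with error $O(k^{-1}\log^2k)$, which applies a threshold rule recursively to groups of scenarios. It needs known bounds on the scenario mass near the loss threshold and on the ratio of inner standard deviation to mean absolute deviation. This rate is optimal among monotone estimators that observe scenarios only through inner samples. It cannot be improved even on a parametric family where an unconstrained estimator achieves $O(k^{-1})$.

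## 1. Introduction

If one portfolio loses at least as much as another in every outcome, it should not be assigned less risk. This is the monotonicity axiom of Artzner et al. (1999). Capital is set from computed figures, so it is natural to ask the same of the computation. When two portfolios are simulated with common random numbers and the first loses more on every path, its estimated risk should be at least as large.

For the probability of a large loss, the classical nested estimators pass this test. They classify each scenario as a loss or a non-loss and report the fraction of losses. With $k$ inner samples in total, uniform allocation gives a mean squared error (MSE) of order $k^{-2/3}$. Broadie et al. (2011) instead sample each scenario until a random walk leaves an interval. For normal inner samples and a smooth density, their THRESHOLD estimator has MSE $O(k^{-4/5+\epsilon})$. With its barriers held fixed, it is also monotone.

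Giles and Haji-Ali (2019) reduced the MSE to $O(k^{-1}\log^2k)$ with adaptive multilevel Monte Carlo. Their estimator subtracts coarse classifications from fine ones, so a larger simulated loss can produce a smaller estimate. We ask how far the approach of Broadie et al. can be taken without such cancellation. Throughout, the budget constrains expected work, and scenarios are observed only through their inner samples. Our contributions are the following.

1. *We show that the exponent $4/5$ is optimal for additive monotone estimators.*

   Any sum of independent monotone per-scenario terms has worst-case MSE of order at least $k^{-4/5}$, whatever its weights and stopping rules. This holds for normal inner samples and a loss known to be normal or lognormal up to a shift.

2. *We construct a monotone estimator with MSE $O(k^{-1}\log^2k)$.*

   The estimator replaces the average of the classifications by a tournament of win-by-two games. It evaluates the tournament exactly while classifying few scenarios accurately. The rate holds under Assumption 1 below, which is weaker than the assumptions of both papers above. It requires no smoothness, no moment beyond the second, and no estimate of the inner variance.

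3. *We show that no monotone estimator has a better worst-case rate.*

   The matching lower bound holds in the same normal and lognormal family, where an unconstrained estimator has MSE $O(k^{-1})$.

These are results about rates. The constants in our construction are large, and we make no claim of practical speed.

Section 1.1 reviews earlier work, and Section 2 defines the model. Section 3 treats additive estimators. Section 4 presents the new estimator, Section 5 analyzes it, and Section 6 concludes. The longer proofs are in the Appendix.

### 1.1. Literature Review

Uniform nested simulation was analyzed by Lee (1998) and Gordy and Juneja (2010). The works closest to ours are Broadie et al. (2011), whose exponent is the best we know for a monotone estimator, and Giles and Haji-Ali (2019), whose rate is the best we know for a general estimator in this sampling model. Haji-Ali et al. (2022) extend adaptive multilevel sampling to other probabilities. Xu and Wang (2026) add preintegration, which uses more of the model than its inner samples. Aichele et al. (2025) impose the coherence axioms, including monotonicity, on estimators based on a fixed sample of profits and losses.

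Wang et al. (2022) study adaptive estimation of functionals of a distribution of means. They report a cost of roughly $\varepsilon^{-5/2}$ for the median, over a class whose density is controlled only on a shrinking neighborhood. Our arguments do not use that result. Lee and Valiant (2021) prove adaptive lower bounds for mixtures of coins. Nguyen (2026) obtains lower bounds for convex functionals by perturbing many scales at once, and credits this device to preprints of Dewasurendra that we have not consulted. Theorem 3 uses a perturbation of that type. Its new step is that monotonicity lets the perturbed model lie outside the family on which the estimator must be accurate.

Amplifying a probability by composing monotone gates goes back to Moore and Shannon (1956) and Valiant (1984). Evaluating such trees from part of their input is studied by Saks and Wigderson (1986) and Magniez et al. (2013), and computation from noisy inputs by Feige et al. (1994). Our repeated evaluation at increasing precision resembles iterative deepening (Korf, 1985). We know of no earlier use of these ideas in nested simulation.

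## 2. Problem Formulation: Monotone Estimators

Let $\omega_1,\omega_2,\ldots$ be i.i.d. scenarios. Given $\omega_i$, the inner samples $Z_{i,1},Z_{i,2},\ldots$ are i.i.d. with mean $L(\omega_i)$ and standard deviation $\sigma(\omega_i)\in(0,\infty)$. They form row $i$ of an array with independent rows. For a threshold $c$, the target is $\alpha\triangleq\mathsf P(L\ge c)$.

An *estimator* has a random seed that is independent of the array. At each step, based on the seed and the entries seen so far, it either reads the next unread entry of some row or halts with an output $\hat\alpha$. Its *work* $N$ is the number of entries read. It has *budget* $k$ if $\mathsf E[N]\le k$, which is the constraint Broadie et al. use for THRESHOLD.

**Definition 1.** An estimator is *monotone* if, for each value of the seed, $\hat\alpha(z)\le\hat\alpha(z')$ whenever $z\le z'$ entrywise and it halts on both arrays. It is *additive monotone* if $\hat\alpha=\sum_{i=1}^nY_i$, where $n$ is deterministic and $Y_i$ is the output of a monotone estimator that reads only row $i$ and has its own independent seed.

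Our upper bound uses the following assumption.

**Assumption 1.** *There are known constants $A$ and $\kappa$ such that:*

1. *The normalized excess loss $\mu\triangleq(L-c)/\sigma$ satisfies $\mathsf P(|\mu|\le x)\le Ax$ for all $x>0$.*
2. *Almost surely, $\sigma(\omega)\le\kappa\,\mathsf E[\,|Z-L(\omega)|\mid\omega\,]$, where $Z$ is an inner sample.*

The first condition holds if $\mu$ has a bounded density near zero. The second holds for normal inner samples. By Hölder's inequality, it also holds if a standardized moment of order above two is uniformly bounded, as Giles and Haji-Ali assume.

Our lower bounds use a much smaller family $\mathcal F$. In it, $c=0$, the inner samples are $N(L,1)$, and

$$L=t+\xi\qquad\text{or}\qquad L=t+1-e^{-\xi},\qquad \xi\sim N(0,1),\quad |t|\le 1/2. \tag{1}$$

These are the losses on a normally and a lognormally distributed position. Their densities are bounded, so all of $\mathcal F$ satisfies Assumption 1 with common constants.

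## 3. Optimal Additive Estimation

In $\mathcal F$, the THRESHOLD estimator sets $Y_i=1/n$ if the partial sums of row $i$ leave $(-\gamma,\gamma)$ at the top, and $Y_i=0$ otherwise. Raising entries preserves an exit at the top, so the estimator is additive monotone. Our first result shows that other barriers, unequal weights, and fractional votes cannot improve its exponent.

**Theorem 1.** *There is an absolute constant $b_1>0$ such that, for $k\ge2$, every additive monotone estimator with budget $k$ throughout $\mathcal F$ satisfies*

$$\sup_{\mathcal F}\mathsf E[(\hat\alpha-\alpha)^2]\ge b_1k^{-4/5}.$$

The proof is in Appendix A.4. Accuracy $\varepsilon$ forces the total expected vote to rise by a constant across a window of losses of width $O(\sqrt\varepsilon)$. Monotonicity prevents the estimator from producing this rise with large weights confined to the window.

## 4. Tournament Sampling

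By Theorem 1, a faster monotone estimator must combine scenarios nonadditively. Ours has three parts: a classifier, a tournament, and a search.

**Classification.** Set $\rho\triangleq1/(48\kappa^2)$ and $r\triangleq\lceil3/\rho^2\rceil$. Algorithm 1 classifies one scenario, using consecutive batches from the start of its row.

```
procedure LABEL(J)
  for j ← 0 to J do
    take r(J−j+1) new batches of 4^j inner samples each
    f ← fraction of these batches whose mean is at least c
    if f ≥ 1 − ρ/2 then return 1
    if f ≤ ρ/2 then return 0
  return 0
```
*Algorithm 1: Classify a scenario, with error probability $O(2^{-J})$ and expected work $O(2^J)$.*

The label is monotone in the row. If it returns 1 at stage $j$, raising entries cannot create an earlier return of 0 or undo the condition at stage $j$.

**The tournament.** Divide a sequence of bits into consecutive pairs. Let the gate $D$ return the common value of the first pair that agrees, or 0 if no pair agrees. This is the threshold rule with $\gamma=2$ applied to steps $\pm1$. It is monotone, because $D=1$ exactly when some pair is $(1,1)$ and every earlier pair contains a 1.

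Consider a tree in which each node of height $h\ge1$ has an infinite sequence of children of height $h-1$. Fix a trial value $a\in(0,1)$, to be compared with $\alpha$. The seed makes each leaf, independently and with equal probabilities, either a scenario with its own row or a dummy. A dummy carries an independent Bernoulli$(1-a)$ bit and costs nothing.

Let $d\ge1$ be an accuracy parameter. Let $K$ be the least power of two that is at least $2^{19}C_0d$, where $C_0=C_0(A,\kappa)$ is given in Lemma 1. The *grade $H$ value* $X_v^H$ of a node $v$ is defined as follows.

- At a scenario leaf, it is the output of LABEL$(H+\log_2K)$.
- At a dummy leaf, it is the dummy's bit.
- At any other node, it is $D$ applied to the grade $H$ values of the children.

The *guess* at a node of height $h$ is $G_v\triangleq X_v^h$.

The gate doubles the log-odds of its inputs and reads at most four of them on average. The guess at height $H$ therefore detects a difference of order $2^{-H}$ between $\alpha$ and $a$ using about $4^H$ leaves. Labeling all of them at grade $H$ would cost order $K8^H$. However, on average at most two children of a node are *pivotal*, meaning that changing that child alone changes the node. We will reserve most of the expensive work for these children.

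**Evaluation.** Suppose the first pair of children of $v$ with equal guesses has common guess $w_v$. Among the children up to and including that pair, let $\mathcal C_v$ be those whose guess is $w_v$. We call $\mathcal C_v$ the *certificate*. If all its members have grade $H$ value $w_v$, then $X_v^H=w_v$ regardless of the other children.

Algorithm 2 tries to verify the certificate. A child of height $h$ is allowed

$$\Lambda_h^H\triangleq K^24^H\lambda^{h-H},\qquad\lambda\triangleq3.95, \tag{2}$$

*grade $H$ samples*, meaning samples used by grade $H$ labels below that child. An entry used at several grades is charged at each of them, which only overstates the work.

```
procedure PREPARE(v)                                  (v has height h)
  if h ≥ 1 then
    PREPARE the children, pair by pair, until a pair has equal guesses
    store w_v and C_v
  G_v ← EVAL(v, h)

procedure EVAL(v, H)                                  (v has height h ≤ H)
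  if v is a leaf then return its grade H value
  for each u in C_v, in order, do
    run EVAL(u, H), pausing it if its grade H samples would exceed Λ^H_{h−1}
    if it paused, or returned a value other than w_v, then
      return REPAIR(v, u, H)
  return w_v

procedure REPAIR(v, u*, H)
  for each pair of children of v, in order, do
    for each member u ≠ u*: PREPARE u if not yet done; complete EVAL(u, H)
    exit the loop if the pair does not contain u* and its values agree
  y0, y1 ← the values of D with the input u* set to 0 and to 1
  if y0 = y1 then return y0
  complete EVAL(u*, H) and return its value
```
*Algorithm 2: Evaluate the tournament. To complete a call is to start it, resume it, or recall its result, as appropriate.*

The values found in REPAIR determine $y_0$ and $y_1$. If these differ, monotonicity of $D$ gives $y_0=0$ and $y_1=1$. By induction on height, EVAL$(v,H)$ therefore returns exactly $X_v^H$ whenever it halts. Guesses and pauses affect only the work. In particular, the output is monotone even though the order of sampling depends on the data in a complicated way.

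**Search.** Algorithm 3 locates $\alpha$ by bisection. Its grid is shifted at random, so early midpoints are unlikely to be very close to $\alpha$ and early steps can use shorter trees.

```
procedure TOURNAMENT(d)
  draw U uniformly from [0,1];  I ← [−U, 2−U]
  for j ← 1 to d do
    a_j ← midpoint of I;  H_j ← d − ⌊(d−j)/4⌋
    if a_j ≤ 0 then answer ← 1
    else if a_j ≥ 1 then answer ← 0
    else PREPARE the root of a new tree of height H_j with trial value a_j,
         and set answer ← G_root
    I ← upper half of I if answer = 1, and lower half otherwise
  return the midpoint of I, clipped to [0,1]
```
*Algorithm 3: Estimate the loss probability. Rows and seeds are assigned to the leaves of the $d$ trees in advance.*

## 5. Analysis

### 5.1. Work of a Single Tournament

Define $\beta$ by $\lambda^{1-\beta}=2$. Since $2<\lambda<4$, we have $0<\beta<1/2$. Write $x\wedge y\triangleq\min(x,y)$.

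**Lemma 1.** *Under Assumption 1, there is a constant $C_0\ge1$, depending only on $(A,\kappa)$, such that the output $X$ and work $W$ of* LABEL$(J)$ *on a random scenario satisfy*

$$\mathsf P(X\ne\mathbb I_{\{L\ge c\}})\le C_02^{-J},\qquad \mathsf E[W\wedge x]\le C_02^J\left(1\wedge(x/4^J)^\beta\right),\quad 0<x\le\infty.$$

The main estimate of the paper is the following.

**Proposition 1.** *Under Assumption 1, for every trial value and every $H\le d$, preparing a node of height $H$ takes expected work at most $Cd^24^H$, where $C$ depends only on $(A,\kappa)$.*

The proofs are in Appendices A.2 and A.3.

### 5.2. Asymptotic Analysis

**Theorem 2.** TOURNAMENT$(d)$ *is monotone. Under Assumption 1, its MSE is at most $30\cdot4^{-d}$ and its expected work is $O(d^24^d)$. Hence a budget of $k$ yields MSE $O(k^{-1}\log^2k)$, with constants depending only on $(A,\kappa)$.*

**Proof.** Fix the seed and arrays $z\le z'$. If the two runs ever answer differently, consider the first such step. Both use the same midpoint and the same tree. The root is monotone in the array, so $z$ answers 0 and $z'$ answers 1. The final intervals then lie on opposite sides of this midpoint. This proves monotonicity.

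Proposition 1 bounds the expected work by $Cd^2\sum_j4^{H_j}=O(d^24^d)$.

Call an answer *wrong* if it is 1 when $\alpha<a$, or 0 when $\alpha>a$. Forced answers are never wrong. In a tree of height $H$, the grade $H$ leaf values are i.i.d. with some mean $\pi$. By Lemma 1,

$$|2\pi-1-(\alpha-a)|\le C_0/(K2^H)\le2^{-H}.$$

The odds that the root equals 1 are $(\pi/(1-\pi))^{2^H}$. Using $(1-x)/(1+x)\le e^{-2x}$ on $[0,1]$, we obtain

$$\mathsf P(\text{wrong})\le\exp\left(2-2^{H+1}|\alpha-a|\right). \tag{3}$$

If the final interval misses $\alpha$, its endpoint nearest to $\alpha$ is a midpoint that received a wrong answer. Thus

$$(\hat\alpha-\alpha)^2\le2\cdot4^{-d}+2\sum_{j=1}^d(a_j-\alpha)^2\,\mathbb I_{\{\text{answer }j\text{ is wrong}\}}.$$

The point $a_j$ lies on the uniformly shifted lattice $-U+2^{1-j}\mathbb Z$, and it is independent of the rows and seeds of tree $j$. Apply (3), sum over the whole lattice, and average over $U$. The $j$th summand has expectation at most

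$$2^{j-1}\int_{\mathbb R}y^2e^{2-2^{H_j+1}|y|}\,dy\le2\cdot2^{j-3H_j}\le2\cdot4^{-d}\,2^{-(d-j)/4}.$$

Since $\sum_{i\ge0}2^{-i/4}<7$, the MSE is at most $30\cdot4^{-d}$. For the last claim, take the largest $d$ that the budget permits. ■

The estimator depends on the samples and the threshold only through $Z-c$. For a fixed seed and array, it is therefore also nonincreasing in $c$. The same construction applies to value-at-risk.

**Corollary 1.** *Fix $a\in(0,1)$, and suppose $\mathsf P(L\ge c^*)=a$ for some $c^*\in[0,1]$. Suppose that, for all $c\in[0,1]$, Assumption 1 holds with common constants and $|\mathsf P(L\ge c)-a|\ge f_0|c-c^*|$, where $f_0>0$. Then there is a monotone estimator of $c^*$ with budget $k$ and MSE $O(k^{-1}\log^2k)$.*

**Proof.** In Algorithm 3, hold the trial value at $a$ and use the midpoint as the loss threshold. Then (3) holds with $f_0|c-c^*|$ in place of $|\alpha-a|$. This multiplies the integral above by $f_0^{-3}$, and the rest of the proof is unchanged. ■

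### 5.3. Optimality Among Monotone Estimators

**Theorem 3.** *There is an absolute constant $b_2>0$ such that, for $k\ge2$, every monotone estimator with budget $k$ throughout $\mathcal F$ satisfies*

$$\sup_{\mathcal F}\mathsf E[(\hat\alpha-\alpha)^2]\ge b_2k^{-1}\log^2k.$$

The proof is in Appendix A.5. Together, Theorems 2 and 3 show that the minimax MSE of monotone estimators is $\Theta(k^{-1}\log^2k)$ over every class that contains $\mathcal F$ and satisfies Assumption 1 with fixed constants.

On $\mathcal F$, the logarithms are entirely due to monotonicity. To see this, draw one inner sample from each of $k$ scenarios. Its variance is $2$ in the normal case and $1+e(e-1)$ in the lognormal case. By Chebyshev's inequality, the sample variance identifies the case with error probability $O(1/k)$. The sample mean, suitably centered and clipped, then estimates $t$ with MSE $O(1/k)$. Since $\alpha$ is Lipschitz in $t$, the plug-in estimator has MSE $O(1/k)$.

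## 6. Conclusion

The exponent $4/5$ is the best available to estimators that are both additive and monotone. Multilevel methods pass it by giving up monotonicity. The tournament passes it by giving up additivity, reaches the same rate, and is optimal among monotone estimators.

Two questions remain open. Aborting a run at a fixed number of samples may break monotonicity, and we do not know the optimal monotone rate under a deterministic budget. It would also be useful to find a version of the tournament with small constants.

## A. Proofs

### A.1. Preliminaries

Suppose the inputs of $D$ are i.i.d. Bernoulli$(\pi)$. A pair is split with probability $s\triangleq2\pi(1-\pi)\le1/2$. The output equals 1 with probability $g(\pi)\triangleq\pi^2/(1-s)$, and $g'(\pi)=s/(1-s)^2\le2$.

**Lemma 2.**

*(i) The expected number of pivotal inputs is at most 2.*

*(ii) Let $(G_u,T_u)$ be i.i.d. over the children $u$ of $v$, where $G_u$ is the guess and $T_u\ge0$. Then $\mathsf E\big[\sum_{u\in\mathcal C_v}T_u\big]\le3.9\,\mathsf E[T]$.*

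*(iii) Give the leaves i.i.d. pairs of bits that differ with probability at most $\zeta$. Then the two resulting values at height $h$ differ with probability at most $2^h\zeta$.*

**Proof.** (i) An input in pair $m$ is pivotal exactly when the earlier pairs are split and its partner differs from the outcome of the later pairs. The expected number is therefore

$$2\,\frac{\pi(1-g(\pi))+(1-\pi)g(\pi)}{1-s}=\frac{s}{(1-s)^2}\le2.$$

(ii) Condition on $(G_u,T_u)$ for a child $u$ in pair $m$. Let $p$ be the probability that an independent guess equals $G_u$. Then $u\in\mathcal C_v$ exactly when the earlier pairs are split and either its partner or the outcome of the later pairs equals $G_u$. This has probability $s^{m-1}[1-(1-p)(1-g(p))]$, where $s=2p(1-p)$. Summing over positions gives the multiplier

$$2\,\frac{1-(1-p)(1-g(p))}{1-s}.$$

If $p\ge3/4$, then $1-s\ge5/8$ and the multiplier is at most $3.2$. Otherwise $1-p\ge1/4$ and $1-g(p)\ge1/10$, so it is at most $4(1-1/40)=3.9$.

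(iii) Both values lie between those obtained from the leafwise minimum and the leafwise maximum. These two labelings have means within $\zeta$ of each other, and $g$ is 2-Lipschitz. ■

### A.2. Classification of One Scenario

**Proof of Lemma 1.** Condition on the scenario. Let $S$ be a sum of $m$ centered inner samples and $S'$ an independent copy. Then $S-S'$ is a sum of $m$ independent symmetric terms $D_j$, and $\mathsf E|D_j|\ge\sigma/\kappa$ by Jensen's inequality. Khintchine's inequality and the Cauchy–Schwarz inequality give

$$2\,\mathsf E|S|\ge\mathsf E|S-S'|\ge3^{-1/2}\,\mathsf E\Big[\big(\textstyle\sum_jD_j^2\big)^{1/2}\Big]\ge\sqrt{m/3}\;\sigma/\kappa.$$

Since $\mathsf E[S^+]=\mathsf E|S|/2$, we get $\mathsf P(S>0)\ge(\mathsf E[S^+])^2/(m\sigma^2)\ge\rho$. Likewise $\mathsf P(S<0)\ge\rho$.

Each batch mean therefore falls on the correct side of $c$ with probability at least $\rho$. An incorrect return at stage $j$ requires the correct fraction to be at most $\rho/2$. By Hoeffding's inequality, given the scenario and the earlier stages, this has probability at most $4^{-(J-j+1)}$.

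Continuing past stage $j$ requires the incorrect fraction to exceed $\rho/2$. By the Chebyshev and Markov inequalities, this has conditional probability at most $2/(\rho\mu^24^j)$. Assumption 1 gives

$$\mathsf E[1\wedge(b^2/\mu^2)]=\int_0^1\mathsf P(|\mu|<b/\sqrt y)\,dy\le2Ab.$$

Hence stage $j$ is reached with probability at most $A_12^{-j}$, where $A_1\triangleq\max\{1,4A\sqrt{2/\rho}\}$. This includes the default return, counted as stage $J+1$. The error probability is thus at most

$$A_1\sum_{j=0}^J2^{-j}4^{-(J-j+1)}+A_12^{-J-1}\le A_12^{-J}.$$

For $\nu\in\{0,\beta\}$, the inequality $y\wedge x\le y^{1-\nu}x^\nu$ gives

$$\mathsf E[W\wedge x]\le A_1\sum_{j=0}^J2^{-j}\big(r(J-j+1)4^j\big)^{1-\nu}x^\nu\le C_02^J(x/4^J)^\nu,$$

where $C_0\triangleq A_1r\sum_{i\ge0}(i+1)2^{-i(1-2\beta)}<\infty$. ■

### A.3. Expected Number of Inner Samples

Fix $H\le d$. Write $\Lambda_h\triangleq\Lambda_h^H$ and $\eta\triangleq1/(50d)$. Every loop ends almost surely and the recursion has finite depth, so all calls halt almost surely.

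Let $W_v$ be the number of grade $H$ samples in a complete run of EVAL$(v,H)$. Any call to PREPARE inside this run uses only grades below $H$. It therefore does not contribute to $W_v$ and is never interrupted by a grade $H$ pause. It follows that $W_v$, $G_v$ and $X_v^H$ are functions of the rows and seeds in the subtree of $v$. These triples are i.i.d. across siblings.

For a node of height $h$, define

$$M_h(x)\triangleq\mathsf E[W_v\wedge x],\qquad q_h\triangleq\mathsf P\left(W_v>\Lambda_h\ \text{ or }\ G_v\ne X_v^H\right).$$

We say that the node *fails* when the event defining $q_h$ occurs. Now let $v$ have height $h+1\le H$. For a child $u$, let $E_u$ be the event that REPAIR is called at $v$ and visits $u$ as a child other than $u^*$.

**Lemma 3.** *If $T_u$ is the same nonnegative function of the subtree of each child $u$, then $\mathsf E\big[\sum_u\mathbb I_{E_u}T_u\big]\le48q_h\,\mathsf E[T]$.*

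**Proof.** Condition on the subtree of a child $u$ in pair $m$. Suppose $E_u$ occurs with $u^*=u'$, where $u'\ne u$ is in pair $m'$. Then $u'$ fails. If $m'\ge m$, all pairs before $m'$ have split guesses, because $u'\in\mathcal C_v$. If $m>m'$, all pairs before $m$ other than pair $m'$ have split grade $H$ values.

In either case, at least $\max(m,m')-2$ specified pairs containing neither $u$ nor $u'$ are split. By independence, the conditional probability is at most $q_h2^{2-\max(m,m')}$. Summing over $u$ and $u'$ gives at most $4q_h\sum_{n\ge1}(2n-1)2^{2-n}=48q_h$. ■

**Lemma 4.** *We have $48q_h\le\eta$ for all $h\le H$, and $M_H(\infty)\le130\,C_0K4^H$.*

**Proof.** Let $x\in[\Lambda_h,\infty]$. A child is sampled only if it lies in $\mathcal C_v$ or $E_u$ occurs. Outside $E_u$, it is run past its allowance only if it is pivotal for the grade $H$ values. Its grade $H$ work, truncated at $x$, is therefore at most

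$$\mathbb I_{\{u\in\mathcal C_v\}}(W_u\wedge\Lambda_h)+\mathbb I_{\{u\text{ pivotal}\}}\big(W_u\wedge x-W_u\wedge\Lambda_h\big)+\mathbb I_{E_u}(W_u\wedge x).$$

Whether $u$ is pivotal depends only on its siblings. Truncation is subadditive, so Lemmas 2 and 3 give

$$\begin{aligned}M_{h+1}(x)&\le3.9M_h(\Lambda_h)+2\big(M_h(x)-M_h(\Lambda_h)\big)+48q_hM_h(x)\\&=1.9M_h(\Lambda_h)+(2+48q_h)M_h(x).\end{aligned} \tag{4}$$

Set $F(x)\triangleq C_0K2^H\big(1\wedge(x/(K^24^H))^\beta\big)$. Since $2\lambda^\beta=\lambda$, definition (2) gives $2^hF(\Lambda_h)=C_0\Lambda_h/K$. We prove by induction that

$$M_h(x)\le(2+\eta)^hF(x)+128\,C_0\Lambda_h/K\qquad\text{for all }x\in[\Lambda_h,\infty]. \tag{5}$$

Lemma 1 gives the case $h=0$. Assume (5) at height $h$. Since $(2+\eta)^h\le2^{h+1}$, we have $M_h(\Lambda_h)\le130\,C_0\Lambda_h/K$. Markov's inequality then gives $\mathsf P(W>\Lambda_h)\le130\,C_0/K$.

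By Lemma 1, the grade $h$ and grade $H$ values of a leaf differ with probability at most $2C_0/(K2^h)$. By Lemma 2(iii), the guess and the grade $H$ value at height $h$ differ with probability at most $2C_0/K$. Hence $q_h\le132\,C_0/K$, and the choice of $K$ gives $48q_h\le\eta$.

Substituting into (4) and using $\eta\le0.02$, we obtain

$$M_{h+1}(x)\le(2+\eta)^{h+1}F(x)+(1.9\cdot130+2.02\cdot128)\,C_0\Lambda_h/K.$$

The last coefficient is $505.56\le128\lambda$. As $\Lambda_{h+1}=\lambda\Lambda_h$, this proves (5) at height $h+1$. Taking $h=H$ and $x=\infty$ in (5) gives the second claim. ■

**Proof of Proposition 1.** It remains to count the preparation of new children during repairs. For nodes $v$ of height $h\le H$, define recursively

$$V_v^H\triangleq\sum_u\Big[\mathbb I_{\{u\in\mathcal C_v\}}V_u^H+\mathbb I_{E_u}\big(V_u^H+B_u\big)\Big],\qquad B_v\triangleq{\sum_u}'B_u+W_v^h+V_v^h.$$

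Here $E_u$ refers to grade $H$, and $W_v^h$ denotes $W_v$ at grade $h$. The primed sum runs through the first pair with equal guesses, and both sums are empty at a leaf.

These quantities charge every started evaluation as if it were completed, and every child visited in a repair as if it were unprepared. By induction, $V_v^H$ bounds the preparation work inside EVAL$(v,H)$, and $B_v$ bounds the total work of PREPARE$(v)$. Both are functions of the subtree of $v$.

Write $\bar V_h^H$ and $\bar B_h$ for their means at height $h$, and set $\Gamma_H\triangleq\max_{h\le H}4^{-h}\bar B_h$. Lemmas 2–4 give $\bar V_{h+1}^H\le3.92\,\bar V_h^H+\eta\bar B_h$. Therefore

$$\bar V_H^H\le\eta\,\Gamma_{H-1}\sum_{h<H}3.92^{H-1-h}4^h\le\frac{\Gamma_{H-1}4^H}{4d}.$$

Whether a child appears in the primed sum depends only on earlier pairs, and the expected number of terms is at most 4. Hence $\bar B_H\le4\bar B_{H-1}+130\,C_0K4^H+\bar V_H^H$, which gives

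$$\Gamma_H\le\Big(1+\frac1{4d}\Big)\Gamma_{H-1}+130\,C_0K.$$

Since $\Gamma_0\le C_0K$ and $K\le2^{20}C_0d$, we conclude that $\Gamma_d\le130\,e^{1/4}C_0K(d+1)=O(d^2)$. ■

### A.4. Lower Bound for Additive Estimators

Both lower bounds use the same two models. Let $\varepsilon>0$ be any number such that the MSE is at most $\varepsilon^2$ throughout $\mathcal F$. We may assume $\varepsilon\le1/1200$, since otherwise both theorems hold with small enough constants. Set $\Delta\triangleq12\varepsilon$ and $\delta\triangleq2\sqrt\Delta\le1/5$.

Let $\mathsf P_0$ be the model $L=\xi$, and let $\mathsf P_1$ be the model $L=\Delta+1-e^{-\xi}$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The loss probabilities satisfy

$$\alpha_1-\alpha_0=\Phi(\log(1+\Delta))-1/2\ge\Delta/3=4\varepsilon. \tag{6}$$

**Lemma 5.** *For all $x$, we have $\mathsf P_1(L>x)-\mathsf P_0(L>x)\le0.4\,\Delta\,\mathbb I_{\{|x|<\delta\}}$.*

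**Proof.** The map $T(x)\triangleq\Delta+1-e^{-x}$ is increasing, and $T(x)\le x+\Delta$. The difference is therefore at most $\phi(0)\Delta\le0.4\Delta$. If $|x|\ge\delta$, convexity gives $e^{-x}-1+x\ge\delta^2/4=\Delta$, so $T(x)\le x$. In that case $T(\xi)>x$ implies $\xi>x$. ■

**Proof of Theorem 1.** Let $\mathsf E^\ell$ denote expectation for a row of $N(\ell,1)$ samples, and let $N_i$ be the work for $Y_i$. The $Y_i$ are independent and their sum is square integrable in both models, so each is square integrable. Thus $\mathsf E^\ell[Y_i^2]$ and $\mathsf E^\ell[N_i]$ are finite for almost every $\ell$. We consider only such values.

By monotonicity, $\psi(\ell)\triangleq\sum_i\mathsf E^\ell[Y_i]$ is nondecreasing, so it defines a nonnegative Stieltjes measure. Each bias is at most $\varepsilon$. By (6) and Lemma 5,

$$\frac\Delta6\le\mathsf E_1[\hat\alpha]-\mathsf E_0[\hat\alpha]=\int\big(\mathsf P_1(L>x)-\mathsf P_0(L>x)\big)\,d\psi(x)\le0.4\,\Delta\int_{(-\delta,\delta)}d\psi.$$

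Consequently,

$$\psi(\ell)-\psi(-\ell)\ge1/3\qquad\text{for almost every }\ell\in(\delta,2\delta). \tag{7}$$

Let $m_i$ and $v_i$ be the mean and variance of $Y_i$ under $\mathsf P_0$, so that $\sum_iv_i\le\varepsilon^2$. For $|\ell|\le1$, couple a row of mean $\ell$ with a row of mean $\xi$, using the same noise and seed. On $\{\xi\ge1\}$ the second output is at least the first, and on $\{\xi\le-1\}$ it is at most the first. The first output is independent of $\xi$. Treating the positive and negative parts of $Y_i-m_i$ separately gives

$$\mathsf E^\ell[(Y_i-m_i)^2]\le v_i/\Phi(-1)\le7v_i. \tag{8}$$

We now use a two-point form of the sequential information inequality (cf. Wolfowitz, 1947). Let $p_\pm$ be the densities of the seed and the stopped row at means $\pm\ell$. By Wald's identity, their relative entropy is $2\ell^2\mathsf E^\ell[N_i]$, and this bounds $\int(\sqrt{p_+}-\sqrt{p_-})^2$. The Cauchy–Schwarz inequality and (8) yield

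$$\big(\mathsf E^\ell[Y_i]-\mathsf E^{-\ell}[Y_i]\big)^2\le\int(Y_i-m_i)^2(\sqrt{p_+}+\sqrt{p_-})^2\int(\sqrt{p_+}-\sqrt{p_-})^2\le56\,\ell^2v_i\,\mathsf E^\ell[N_i].$$

Take square roots, sum over $i$, and apply the Cauchy–Schwarz inequality again. With (7), this gives

$$1/9\le224\,\delta^2\varepsilon^2\sum_i\mathsf E^\ell[N_i]\qquad\text{for almost every }\ell\in(\delta,2\delta).$$

Since $\phi\ge1/3$ on this interval, integration gives $k\ge\mathsf E_0[N]\ge1/(6048\,\delta\varepsilon^2)$. As $\delta=\sqrt{48\varepsilon}$, the theorem follows. ■

### A.5. Lower Bound for Monotone Estimators

**Proof of Theorem 3.** Keep $\varepsilon,\Delta,\delta,\mathsf P_0,\mathsf P_1$ as in Appendix A.4. We construct a model $\mathsf Q$ that dominates $\mathsf P_1$ but is hard to distinguish from $\mathsf P_0$. Nothing is assumed about the accuracy or the work of the estimator under $\mathsf Q$.

Define

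$$\chi(\ell)\triangleq\ell^{-1}\mathbb I_{\{\delta\le|\ell|\le1\}},\qquad\theta\triangleq\frac{2\Delta}{\log(1/\delta)}.$$

The function $\chi$ is odd and $|\theta\chi|\le1/2$. Under $\mathsf Q$, let $L$ have density $\phi(1+\theta\chi)$ and let the inner samples be $N(L,1)$.

*Domination.* The difference $\mathsf Q(L>x)-\mathsf P_0(L>x)=\theta\int_x^\infty\phi\chi$ is nonnegative for all $x$. For $|x|<\delta$, it is at least $\theta\phi(1)\log(1/\delta)\ge0.4\Delta$. By Lemma 5, the loss under $\mathsf Q$ stochastically dominates the loss under $\mathsf P_1$. Using common noise, we can therefore couple the arrays so that the $\mathsf Q$ array is entrywise larger.

Let $\mathcal E$ be the event that the estimator halts with $\hat\alpha<\alpha_0+2\varepsilon$. By (6) and Chebyshev's inequality, $\mathsf P_0(\mathcal E)\ge3/4$ and $\mathsf P_1(\mathcal E)\le1/4$. The estimator halts almost surely under $\mathsf P_1$, so monotonicity gives $\mathsf Q(\mathcal E)\le\mathsf P_1(\mathcal E)$. Hence

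$$\mathsf P_0(\mathcal E)-\mathsf Q(\mathcal E)\ge1/2. \tag{9}$$

*Information.* Fix an integer $n$, and consider the seed and the first $N\wedge n$ observations. Let $n_i$ be the number of these taken from row $i$. Let $R_i$ be the posterior mean of $\chi(L(\omega_i))$ under $\mathsf P_0$, which is zero for unread rows. The sampling rule is the same in both models, so the likelihood ratio of $\mathsf Q$ to $\mathsf P_0$ is $\prod_i(1+\theta R_i)$. Each observation changes only one $R_i$, by a bounded martingale increment. Thus $\mathsf E_0[\sum_iR_i]=0$.

The posterior of $L(\omega_i)$ is normal with variance $1/(n_i+1)$. If $z$ is its mean divided by its standard deviation, a change of variables gives

$$|R_i|\le\sqrt{n_i+1}\int_0^\infty\frac{|\phi(z-y)-\phi(z+y)|}{y}\,dy\le\tfrac32\sqrt{n_i+1}.$$

Here the range $y\le1$ contributes at most $2\sup|\phi'|\le1/2$, and the range $y>1$ contributes at most 1. Therefore $R_i^2\le\frac92n_i$ for all $i$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the relative entropy of the observations satisfies

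$$\mathsf E_0\Big[-\sum_i\log(1+\theta R_i)\Big]\le\theta^2\,\mathsf E_0\Big[\sum_iR_i^2\Big]\le\tfrac92\theta^2k.$$

Apply Pinsker's inequality to $\mathcal E\cap\{N\le n\}$ and let $n\to\infty$. With (9), this gives $\frac12\le\frac92\theta^2k$, that is,

$$\varepsilon\ge\frac{\log(1/\delta)}{72\sqrt k}. \tag{10}$$

If $\varepsilon\ge k^{-1/4}$, the theorem is immediate. Otherwise $\log(1/\delta)\ge\max\{\log5,\ \frac18\log k-\frac12\log48\}$, which is at least a constant multiple of $\log k$. The theorem then follows from (10). ■
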